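# ITERATIVELY REWEIGHTED CROSS-VALIDATION IN ROBUST NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Cross-validation of a kernel *M*-estimate is often computed from the leverages of the last reweighted least squares fit. This amounts to a single reweighting step from the full fit towards the leave-one-out fit. We determine how many steps are needed when the bandwidth and Huber's constant $c$ are chosen together and $c$ may be as small as $c_n\to0$. For symmetric unimodal errors, any fixed number of steps drives the bandwidth to the bottom of its range. The critical number is of order $\log(1/c_n)$. Unless $c_n$ is extremely small, two explicit constants separate loss of the convergence rate, loss of a constant factor, and asymptotic optimality. One modified Newton step is shown to give optimality however small $c_n$ is.

**1. Introduction and summary.** Robust smoothers are usually computed by iteratively reweighted least squares, and it is tempting to cross-validate them as though the final weights were fixed. We study the consequences for the kernel *M*-estimate of Härdle and Gasser (1984). Given data $(x_i,Y_i)$, $1\le i\le n$, a kernel $K$ and a bandwidth $h$, put $K_{ij}=K\{(x_j-x_i)/h\}$. The estimate $\hat m(x_i)$ of the regression mean $m(x_i)$ is the root $\theta$ of $\sum_jK_{ij}\psi_c(Y_j-\theta)=0$, where

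$$\psi_c(u)=u\,w_c(u),\qquad w_c(u)=\frac{\min(1,c/|u|)}{\min(1,c)},\qquad 0<c\le\infty .$$

This is Huber's function, scaled so that $\psi_\infty(u)=u$ and $\psi_c\to\psi_0=\operatorname{sign}$ as $c\to0$. The aim is to minimise

$$S(h,c)=n^{-1}\sum\nolimits'\{\hat m(x_i)-m(x_i)\}^2,$$

where $\sum'$ runs over the $x_i$ in a fixed interval $[s,t]$.

Hall and Jones (1990) proved that leave-one-out cross-validation over $h$ and $c$ jointly achieves this aim asymptotically, provided $c$ exceeds a small negative power of $n$. In their computations they took the leave-one-out residual to be

$$\frac{Y_i-\hat m(x_i)}{1-P_i},\qquad P_i=\frac{K_{ii}\,w_c\{Y_i-\hat m(x_i)\}}{\sum_jK_{ij}\,w_c\{Y_j-\hat m(x_i)\}}.\tag{1.1}$$

They sometimes met a deep minimum at a very small bandwidth, or a steep fall of the criterion as $c\to0$, and set both aside as artefacts.

Formula (1.1) is not exact, because deleting a point changes the other weights. To see what it does compute, put $\hat m_i^{(0)}=\hat m(x_i)$ and

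$$\hat m_i^{(k+1)}=\frac{\sum_{j\ne i}K_{ij}\,w_c(Y_j-\hat m_i^{(k)})\,Y_j}{\sum_{j\ne i}K_{ij}\,w_c(Y_j-\hat m_i^{(k)})},$$

and write $\hat m_i^{(\infty)}$ for the exact leave-one-out estimate. Since $\hat m(x_i)$ is the mean of the $Y_j$ under the weights in (1.1), that formula equals $Y_i-\hat m_i^{(1)}$. For a loss function $L$, define

$$\mathrm{CV}^{(k)}(h,c)=n^{-1}\sum\nolimits' L(Y_i-\hat m_i^{(k)}).$$

Thus the theorem of Hall and Jones concerns $k=\infty$, and their computations concern $k=1$. We ask how large $k$ must be for the theorem to hold.

Section 2 expands $\mathrm{CV}^{(k)}$ uniformly in $h$, $c$ and $k$. The criterion omits a fraction $\rho(c)^k$ of the correction for overfitting, and $1-\rho(c)\sim1/\log(1/c)$ as $c\to0$. For fixed $k$ and small $c$, the omitted term exceeds the whole variance term whenever the error density is largest at zero. The criterion then has both features noticed by Hall and Jones, and they persist in large samples. Absolute or Huber loss in place of squared loss is no remedy. Section 3 finds the thresholds in $k$ at which the failure ends, and gives a valid replacement for (1.1). Section 4 evaluates the constants in two examples, and Sections 5 and 6 contain the proofs.

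Criteria built on reweighted leverages are common in robust and quantile smoothing; see Cunningham, Eubank and Hsing (1991), Nychka et al. (1995), Yuan (2006) and, for recent use, Kalogridis (2026). The closest earlier work is that of Reiss and Huang (2012), who pointed out that such criteria can overfit badly for quantile splines, particularly at extreme quantiles. We know of no earlier limit theorem for the bandwidth selected by (1.1) or its iterates.

Newton approximations to cross-validation are better understood. For smooth losses they have guarantees [Rad and Maleki (2020), Wilson, Kasy and Mackey (2020)], and Luo, Ren and Barber (2023) extend these along gradient iterations. Wang et al. (2018) derive versions for nonsmooth losses, and Bellec and Koriyama (2023) tune the scale of robust losses in high-dimensional linear models.

For fixed $c$, the factor $\rho(c)^k$ is what the classical linear convergence of reweighting would suggest [compare Dempster, Laird and Rubin (1977)]. The difficulty lies in letting $c\to0$. Once $c$ is smaller than the spacing of the responses, the estimating function is nearly a staircase, and deletion of a point cannot be linearised. We use a local limit theorem instead.

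**2. Squared error properties.** Let $Y_i=m(x_i)+\varepsilon_i$, where the $x_i$ have density $g$, the $\varepsilon_i$ have density $f$, and all are independent. We assume the following throughout.

(C1) $K$ is a continuous symmetric probability density, strictly decreasing on $[0,1]$ and zero outside $(-1,1)$.

(C2) $g$ and $m$ have two continuous derivatives near $[s,t]$, and $g>0$ on $[s,t]$. The function $\nu=(\tfrac12m''+m'g'/g)\int v^2K(v)\,dv$ is not identically zero there.

(C3) $f$ is symmetric and bounded, is continuous and positive at zero, and has all moments finite.

Bandwidths lie in $\mathscr H=[n^{-1+\eta},n^{-\eta}]$, where $0<\eta<\frac15$. If an estimating equation has an interval of roots, we take its midpoint. If $K_{ij}=0$ for all $j\ne i$, we put $\hat m_i^{(k)}=0$ for $k\ge1$.

Let $G(c)=P(|\varepsilon|<c)$ and $\tau(c)=G(c)/\min(1,c)$, with $\tau(0)=2f(0)$. Fix $b\in[0,\infty]$ and take

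$$L(u)=\frac2{\tau(b)}\int_0^u\psi_b(v)\,dv .$$

This is squared loss if $b=\infty$, and a multiple of absolute or Huber loss otherwise, as in Wang and Scott (1994) and Leung (2005). The multiple does not affect the selection. Define

$$\beta(c)=\frac{E\psi_c(\varepsilon)^2}{\tau(c)^2},\qquad \gamma(c)=\frac{E\{\psi_b(\varepsilon)\psi_c(\varepsilon)\}}{\tau(b)\tau(c)},\qquad \rho(c)=1-\frac{\tau(c)}{Ew_c(\varepsilon)} .$$

The functions $\tau,\beta,\gamma$ are positive and continuous on $[0,\infty]$. The function $\rho$ is continuous on $(0,\infty]$, with values in $[0,1)$. As $c\to0$,

$$Ew_c(\varepsilon)\sim2f(0)\log(1/c),\qquad 1-\rho(c)\sim1/\log(1/c).\tag{2.1}$$

Put $K_0=K(0)$, $\kappa=\int K^2$, $B_1=\kappa(t-s)$, $B_2=\int_s^t\nu^2g$ and $V=n^{-1}\sum'L(\varepsilon_i)$. By a *grid* we mean a nonrandom set, depending on $n$, whose size is at most a fixed power of $n$.

THEOREM 2.1. *There are nonrandom numbers $\pi_n(h,c,k)\in[-1,1]$ such that*

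$$S(h,c)=B_1\beta(c)(nh)^{-1}+B_2h^4+\Delta_1,\tag{2.2}$$

$$\mathrm{CV}^{(k)}(h,c)=V+S(h,c)-2(t-s)K_0\,\gamma(c)\,\pi_n(h,c,k)(nh)^{-1}+\Delta_2,\tag{2.3}$$

*where, over any grid of triples with $h\in\mathscr H$, $0<c\le\infty$ and $0\le k\le\infty$,*

$$\max\ \{(nh)^{-1}+h^4\}^{-1}(|\Delta_1|+|\Delta_2|)\to0\quad a.s.$$

*Moreover, $\pi_n(h,c,k)-\rho(c)^k\to0$ along any sequence or subsequence of triples satisfying one of the following conditions:*

(i) *$nhc\ge n^{\eta'}$ for some fixed $\eta'>0$;*

(ii) *$c\to0$ and $k/\log(1/c)\to0$;*

(iii) *$c\to0$ and $k/\log(1/c)\to\infty$.*

Here $0^0=1$. For fixed $k$, every sequence has a subsequence satisfying (i), (ii) or (iii), so the approximation $\pi_n\approx\rho^k$ is uniform. The criterion then behaves like $V+S$ with $\beta(c)$ replaced by

$$A_k(c)=\beta(c)-(2K_0/\kappa)\,\gamma(c)\,\rho(c)^k .\tag{2.4}$$

In particular, exact cross-validation has no first-order anomaly at $c=0$.

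**3. Cross-validation.** For fixed finite $k$, (2.1) shows that $A_k(c)\to(1-\Theta)\beta(0)$ as $c\to0$, where

$$\Theta=\frac{2K_0\gamma(0)}{\kappa\beta(0)}=\frac{K_0}{\kappa}\cdot\frac{4f(0)E|\psi_b(\varepsilon)|}{\tau(b)} .$$

*If $f\le f(0)$, then $\Theta>1$ for every $b$.* Indeed, $\kappa<K_0$ by (C1). The second factor equals 2 when $b=0$, and it is at least 1 when $b>0$ because

$$2f(0)E\min(|\varepsilon|,b)=2f(0)\int_0^b\{1-G(u)\}\,du\ge\int_0^b(1-G)\,dG\ge\tfrac12G(b).$$

Let $\mathscr H_n\subset\mathscr H$ and $\mathscr C_n\subset(0,\infty]$ be grids with least elements $h_n$ and $c_n$. Suppose that each open subinterval of $(0,\infty)$ meets both $n^{1/5}\mathscr H_n$ and $\mathscr C_n$ for all large $n$. Then $n^{1/5}h_n\to0$ and $c_n\to0$. Let $(\hat h,\hat c)$ minimise $\mathrm{CV}^{(k_n)}$ over $\mathscr H_n\times\mathscr C_n$, where $k_n$ is nonrandom, and put

$$\mathscr R_n=S(\hat h,\hat c)\Big/\min_{\mathscr H_n\times\mathscr C_n}S .$$

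Write $\beta^*=\min_{[0,\infty]}\beta$ and $\alpha=\beta^*/\beta(0)$, so that $\alpha$ is the efficiency of the median relative to the best Huber estimate. Define

$$\lambda_1=\log\Theta,\qquad\lambda_2=\log\frac{\Theta}{1-\alpha}\le\infty .$$

THEOREM 3.1. *Assume that $\Theta>1$ and that $k_n/\log(1/c_n)\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, assume also that $nh_nc_n\ge n^{\eta'}$ for some $\eta'>0$. Then the following hold almost surely.*

(a) *If $\lambda<\lambda_1$, then $\hat h/h_n\to1$ and $\mathscr R_n\asymp n^{-1/5}/h_n\to\infty$.*

(b) *If $\lambda_1<\lambda<\lambda_2$, then $\hat c\to0$ and, with $\chi=1-\Theta e^{-\lambda}$,*

$$\hat h\sim\left\{\frac{\chi B_1\beta(0)}{4B_2n}\right\}^{1/5},\qquad \mathscr R_n\to\frac{4+\chi}{5\,\chi^{1/5}\alpha^{4/5}}>1 .$$

(c) *If $\lambda>\lambda_2$ or $\lambda=\infty$, then $\mathscr R_n\to1$.*

Part (a) includes formula (1.1). If $h_n=n^{-1+\eta}$, the squared error of the selected estimate is of order $n^{-\eta}$ instead of $n^{-4/5}$. In part (b) the rate is restored, but the method selects an undersmoothed median, even for normal errors. When $\alpha<1$, the limit of $\mathscr R_n$ jumps at $\lambda_2$ from $(4+\alpha)/(5\alpha)$ to 1.

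The cases $\lambda=0$ and $\lambda=\infty$ place no restriction on the speed at which $c_n\to0$, so the order $\log(1/c_n)$ is always critical. We have not determined the constants when the extra condition on $nh_nc_n$ fails.

Iteration can be avoided altogether. Put $c'=\max\{c,(nh)^{-1/2}\}$ and

$$\tilde m_i=\hat m(x_i)-\frac{K_0\,\psi_c\{Y_i-\hat m(x_i)\}}{\max\big[1,\ \sum_{j\ne i}K_{ij}\,\psi_{c'}'\{Y_j-\hat m(x_i)\}\big]} .\tag{3.1}$$

This is the usual Newton step, except that the curvature is estimated from an interval wide enough to contain many residuals. It costs no more than (1.1).

THEOREM 3.2. *If $(\hat h,\hat c)$ minimises $n^{-1}\sum'L(Y_i-\tilde m_i)$ over $\mathscr H_n\times\mathscr C_n$, then $\mathscr R_n\to1$ almost surely. No condition on $\Theta$, or on the speed at which $c_n\to0$, is needed.*

**4. Numerical examples.** Take squared loss and the Epanechnikov kernel, so that $2K_0/\kappa=5/2$. We have $\rho=J/(G+J)$, where $J(c)=cE\{|\varepsilon|^{-1};|\varepsilon|>c\}$. Let $E_1$ denote the exponential integral. For standard normal errors, $\gamma=1$ and $J=c(2\pi)^{-1/2}E_1(c^2/2)$. For $f(u)=\frac12e^{-|u|}$, we have $\gamma=\{2-(2+c)e^{-c}\}/G$ and $J=cE_1(c)$. The table compares the true variance coefficient $\beta$ with the coefficient $A_1$ implied by (1.1).

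| | $c=0.05$ | $0.5$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|---|
| Normal, $\beta$ | 1.53 | 1.26 | 1.11 | 1.01 | 1 |
| Normal, $A_1$ | −0.35 | 0.12 | 0.49 | 0.91 | 1 |
| Double exponential, $\beta$ | 1.02 | 1.17 | 1.32 | 1.59 | 2 |
| Double exponential, $A_1$ | −0.82 | −0.11 | 0.41 | 1.16 | 2 |

In the normal case, $\Theta=5/\pi$ and $\alpha=2/\pi$. Hence $\lambda_1\approx0.46$ and $\lambda_2\approx1.48$, and the jump at $\lambda_2$ is from about 1.46 to 1. In the double exponential case, $\lambda_1=\log(5/2)$ and $\lambda_2=\infty$.

Bandwidths depend on the fifth root of the coefficient, so the damage is mild for $c\ge1$. At $c=0.05$, the smallest value in Figure 1 of Hall and Jones (1990), the coefficient has the wrong sign. This agrees with the anomalies they report, but it is not a full account of their experiment. Their selected window held about nine observations, and the slight preference for large $c$ which they found with normal errors is not a feature of $A_1$.

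**5. Proofs for Section 2.** After fixing notation we derive Theorem 2.1 from seven lemmas, which are then proved in turn.

Put $N=nh$ and $R=N^{-1}+h^4$, so that $N\ge n^\eta$ and $R\le2n^{-\eta}$. Bounds hold for large $n$, uniformly in $x\in[s,t]$, $h$, $c$ and $k$. Constants $C$ may depend on the order $p$ of a moment. To prove a uniform limit we may pass to a subsequence along which $x$ converges and $c\to\bar c\in[0,\infty]$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$.

Replace the sample of pairs $(x_i,\varepsilon_i)$ by a Poisson process $\Pi$ with intensity $ng(x)f(e)$. The original sample is $\Pi$ conditioned on having $n$ points, an event of probability at least $n^{-1/2}/C$. By the union bound and the Borel–Cantelli lemma, it suffices to show that $\{|\Delta_1|+|\Delta_2|>\delta R\}$ is negligible under $\Pi$ for each $\delta>0$. Remainders $o(R)$ in sample averages are meant in this sense.

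We use Mecke's formula [Last and Penrose (2017), Theorem 4.1]. If $\Pi_i$ is $\Pi$ without its $i$th point, $\varepsilon$ is independent of $\Pi$, and $\xi$ is nonnegative or integrable, then

$$E\sum_i\xi(x_i,\varepsilon_i,\Pi_i)=n\int E\,\xi(x,\varepsilon,\Pi)\,g(x)\,dx .$$

Accordingly, fix $x$ and add the point $(x,\varepsilon)$ to $\Pi$. Write $g=g(x)$, $\tau=\tau(c)$, $K_j=K\{(x_j-x)/h\}$ and $e_j=Y_j-m(x)$. With sums over the points of $\Pi$ for which $K_j>0$, put

$$H(u)=\sum K_j\psi_c(e_j-u),\qquad W(u)=\sum K_jw_c(e_j-u).$$

The function $H$ is continuous and nonincreasing. The errors $u_k$ of the successive estimates at the added point satisfy

$$H(u_0)=-K_0\psi_c(\varepsilon-u_0),\qquad u_{l+1}=u_l+H(u_l)/W(u_l),\qquad H(u_\infty)=0 .$$

All of them are bounded by $C+|\varepsilon|+\max_j|\varepsilon_j|$. Negligible events, including that of an empty window, may therefore be ignored in moment calculations.

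PROOF OF THEOREM 2.1. Let $\Lambda(z)=E\{L(\varepsilon-z)-L(\varepsilon)\}$. Since $\Lambda'(z)=2E\psi_b(\varepsilon+z)/\tau(b)$, we have $|\Lambda'(z)|\le C|z|$, and $\Lambda(z)\sim z^2$ as $z\to0$. By Lemmas 5.1 and 5.3, $u_0^2/R$ and $\Lambda(u_\infty)/R$ have bounded moments, and both $Eu_0^2$ and $E\Lambda(u_\infty)$ equal $Eu_\infty^2+o(R)$. Lemma 5.6 now gives (2.2). Together with Lemma 5.7, it also gives $\mathrm{CV}^{(\infty)}=V+S+o(R)$.

Next put $X=N\{L(\varepsilon-u_\infty)-L(\varepsilon-u_k)\}$. The derivative $L'$ grows at most linearly and is continuous away from zero. By Lemmas 5.1, 5.3 and 5.5, $X$ has bounded moments and

$$EX=E\{L'(\varepsilon)\,N(u_k-u_\infty)\}+o(1).\tag{5.1}$$

Lemmas 5.3 and 5.5 show that always $g|EX|\le2K_0\gamma(c)+o(1)$, and that $gEX=2K_0\gamma(c)\rho(c)^k+o(1)$ under (i), (ii) or (iii). By Lemma 5.6,

$$\mathrm{CV}^{(\infty)}-\mathrm{CV}^{(k)}=N^{-1}\int_s^tg\,EX\,dx+o(R).$$

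Take $\pi_n$ to be this integral divided by $2(t-s)K_0\gamma(c)$ and truncated to $[-1,1]$. □

LEMMA 5.1. *For each $p$, $\|u_\infty\|_p\le CR^{1/2}$. Also, $Eu_\infty^2=\kappa\beta(c)/(Ng)+h^4\nu(x)^2+o(R)$.*

PROOF. We have

$$\sup_{a>0}\big|P(|\varepsilon+v|<a)/G(a)-1\big|\to0\quad\text{as }v\to0.\tag{5.2}$$

This follows from continuity of $f$ at zero for small $a$, and from boundedness of $f$ for the remaining $a$. The function $\zeta(v)=E\psi_c(\varepsilon+v)$ is odd, and (5.2) shows that $\zeta'(v)\to\tau$ as $v\to0$, uniformly in $c$. Now

$$\mu(u)=EH(u)=N\int K(v)\,g(x+hv)\,\zeta\{m(x+hv)-m(x)-u\}\,dv .$$

Hence $-\mu'\asymp N$ on $[-r,r]$ for some fixed $0<r\le1$, and $-\mu'(u)\sim Ng\tau$ if $u\to0$.

At $u=0$, the factor involving $\zeta$ is $\zeta\{hvm'(x)\}+\frac12\tau h^2v^2m''(x)+o(h^2)$. The first term is odd in $v$, so $\mu(0)=Nh^2\{g\tau\nu(x)+o(1)\}$. Thus $\mu$ vanishes at a point $u^*=h^2\{\nu(x)+o(1)\}$.

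For $|u|\le r$, every cumulant of the Poisson sum $H(u)$ is $O(N)$. Markov's inequality and monotonicity of $H$ give

$$P(|u_\infty-u^*|>z)\le C(N^{1/2}z)^{-p},\qquad0<z\le r/2 .$$

They also show that, outside a negligible event,

$$H(-r/2)>N^{3/4},\qquad H(r/2)<-N^{3/4}.\tag{5.3}$$

For fixed $y$, the variable $N^{-1/2}H(u^*+yN^{-1/2})$ is asymptotically normal with mean $-g\tau y$ and variance $\sigma^2=g\kappa E\psi_c(\varepsilon)^2$. So $N^{1/2}(u_\infty-u^*)$ is asymptotically normal with mean zero and variance $\kappa\beta(c)/g$. Its moments are bounded, and the lemma follows. □

For an interval $I$, let $\ell(I)$ be the length of the interval $\{u\in[-r,r]:H(u)\in I\}$.

LEMMA 5.2. (a) *For $z\ge1$ and integers $p\ge2$, $E\,\ell([-z,z])^p\le Cz^{p+1}N^{-p}$.*

(b) *For each fixed bounded interval $I$, $N\,E\ell(I)=|I|/(g\tau)+o(1)$.*

PROOF. Split $\Pi$ at random into three independent, identically distributed parts, so that $H=H_1+H_2+H_3$. Let $-r\le u<u'\le r$. We need three estimates.

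First, if $|H(u)|\le z$, then $|H_l(u)-\mu(u)/3|\ge\{|\mu(u)|-z\}/3$ for some $l$. By Chebyshev's inequality, each of these events has probability at most

$$Q(u)=C\min\big[1,\ z^2/\{N(u-u^*)^2\}\big],\qquad\text{and}\quad\int Q\le CzN^{-1/2}.$$

Second, $H_l(u)-H_l(u')$ is a Poisson sum of terms in $[0,2K_0]$, with mean at least $N(u'-u)/C$. Its Laplace transform gives

$$P\{H_l(u)-H_l(u')\le2z\}\le\exp\{2z-N(u'-u)/C\}.$$

Third, the second cumulant of $H_l(u)$ is at least $N/C$, and the fourth is $O(N)$. Since $1-\cos y\ge y^2/2-y^4/24$, its characteristic function has modulus at most $\exp(-N\theta^2/C)$ for $|\theta|\le\theta_0$, a fixed constant. Esseen's inequality bounds the probability of any interval of length $1/\theta_0$ by a constant times the integral of this modulus over $[-\theta_0,\theta_0]$. Hence

$$\sup_yP\{|H_l(u)-y|\le z\}\le CzN^{-1/2}.$$

If $|H(u)|\le z$ and $|H(u')|\le z$, then all three increments $H_l(u)-H_l(u')$ are at most $2z$. Apply the first estimate to one part, the second to another, and the third to the remaining part conditionally on those two. This gives

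$$P\{|H(u)|\le z,\ |H(u')|\le z\}\le CzN^{-1/2}Q(u)\min\{1,e^{2z-N(u'-u)/C}\}.$$

Multiplying by $p(p-1)(u'-u)^{p-2}$ and integrating over $u<u'$ proves (a).

For (b), put $u=u^*+yN^{-1/2}$ with $y$ fixed, and let $\varphi$ be the characteristic function of $H(u)$. Locally uniformly in $\theta$,

$$-N^{-1}\log|\varphi(\theta)|=g\int_{-1}^1E\big[1-\cos\{\theta K(v)\psi_{\bar c}(\varepsilon)\}\big]\,dv+o(1).$$

The integral is positive for $\theta\neq0$, by (C1). Thus $\varphi$ is exponentially small on compact sets which exclude zero.

We finish as in the local limit theorem of Stone (1965). Let $\phi$ be the standard normal density. Fourier inversion, the bound near $\theta=0$ and asymptotic normality give

$$N^{1/2}E\,T\{H(u)\}=\sigma^{-1}\phi(g\tau y/\sigma)\int T+o(1)$$

for every continuous integrable $T$ whose Fourier transform has compact support. The indicator of $I$ lies between two such functions with arbitrarily close integrals, so the same formula holds for it. The first and third estimates give $N^{1/2}P\{H(u)\in I\}\le C\min(1,y^{-2})$ for $|u|\le r$. We may therefore integrate over $y$, which proves (b). □

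LEMMA 5.3. *For each $p$, $\|N(u_0-u_\infty)\|_p\le C$. Both $L'(\varepsilon)N(u_0-u_\infty)$ and its absolute value have mean $2K_0\gamma(c)/g+o(1)$.*

PROOF. By (5.3), $u_0$ and $u_\infty$ lie in $[-r/2,r/2]$ outside a negligible event. Then $|u_0-u_\infty|\le\ell([-z,z])$ with $z=1+K_0(1+|\varepsilon|)$. This $z$ is independent of $\Pi$, so Lemma 5.2(a) gives the moment bound. The same argument applies conditionally on any fixed value of $\varepsilon$.

Condition on a value $\varepsilon>0$; negative values are treated in the same way. Then $H(u_0)\to-y$ in probability, where $y=K_0\psi_{\bar c}(\varepsilon)>0$. For $0<\delta<y$, with probability tending to 1,

$$\ell((-y+\delta,0))\le u_0-u_\infty\le\ell([-y-\delta,0]).$$

By Lemma 5.2(b) and uniform integrability, the conditional means of $N(u_0-u_\infty)$ and $N|u_0-u_\infty|$ are both $y/(g\tau)+o(1)$. Multiply by $L'(\varepsilon)$ and integrate over $\varepsilon$, using the moment bound again. □

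Let $\mathscr U=[-n^{-\eta/4},n^{-\eta/4}]$.

LEMMA 5.4. *Under condition* (i), *for each $\delta>0$ and outside a negligible event,*

$$\left|\frac{-H'(u)}{Ng\tau}-1\right|\le\delta,\qquad\left|\frac{W(u)}{Ng\,Ew_c(\varepsilon)}-1\right|\le\delta\qquad\text{for all }u\in\mathscr U,$$

*where $\psi_c'(\pm c)$ is taken to be zero.*

PROOF. We may assume that $\eta'<\eta$. Put $F(u,a)=\sum K_j1(|e_j-u|<a)$. Then

$$-\min(1,c)H'(u)=F(u,c),\qquad\min(1,c)W(u)=\int_0^1F(u,c/y)\,dy .$$

So it suffices to show that $F(u,a)/\{NgG(a)\}$ is uniformly close to 1 for $u\in\mathscr U$ and $a\ge n^{\eta'}/N$.

By (5.2), $EF(u,a)\sim NgG(a)\ge n^{\eta'}/C$. Bernstein's inequality therefore gives the claim simultaneously for all $u$ and $a$ which are multiples of $1/N$ with $n^{\eta'}/(2N)\le a\le n$, and for $a=\infty$. It extends to all $u$ and $a$ because $G$ is Lipschitz and

$$F(u',a-1/N)\le F(u,a)\le F(u',a+1/N)\qquad\text{when }|u-u'|\le1/N.\qquad\square$$

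LEMMA 5.5. *The sequence $|u_l-u_\infty|$ is nonincreasing. Under* (i), (ii) *or* (iii),

$$N\{u_k-u_\infty-\rho(c)^k(u_0-u_\infty)\}\to0\quad\text{in probability}.$$

PROOF. We have $|\psi_c(v)-\psi_c(v')|\le2w_c(v)|v-v'|$. For $|v|\le c$ this follows from the Lipschitz constant of $\psi_c$. For $v>c$, the steepest chord from $v$ ends at $-c$ and has slope $2\psi_c(v)/(v+c)$; the case $v<-c$ is symmetric. Hence each step is directed towards $u_\infty$ and has length at most $2|u_l-u_\infty|$.

This proves the first assertion. With Lemmas 5.1 and 5.3, it shows that all iterates lie in $\mathscr U$ outside a negligible event. For the second assertion we may assume that $1\le k<\infty$.

*Case* (i). Put $q=1-\rho(c)$ and take $\delta\le\frac12$. By Lemma 5.4, with probability tending to 1,

$$u_{l+1}-u_\infty=(1-q_l)(u_l-u_\infty),\qquad|q_l-q|\le\delta q,\qquad\text{for all }l.$$

Then $|1-q_l|\le1-q/2$, and so

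$$\Big|\prod_{l<k}(1-q_l)-(1-q)^k\Big|\le k\delta q(1-q/2)^{k-1}\le2\delta .$$

Lemma 5.3 completes this case.

*A reduction for cases* (ii) *and* (iii). By case (i) we may assume that $c<c_1=n^{\eta/2}/N$. Here $w_c(v)=1/\max(c,|v|)\ge w_{c_1}(v)$ and $c_1\le n^{-\eta/2}$. Lemma 5.4 at $c_1$, with (2.1), shows that with probability tending to 1,

$$W(u)\ge C^{-1}N\log n\qquad\text{on }\mathscr U.\tag{5.4}$$

Let $l^*\le\infty$ be the first $l$ for which $u_\infty$ lies in the closed segment between $u_l$ and $u_{l+1}$, and put $k^*=\min(k,l^*)$. The points $u_0,\dots,u_{k^*}$ move monotonically towards $u_\infty$. Along them $|H|$ is nonincreasing, and so at most $K_0$. If $l^*<k$, then (5.4) and the first assertion place both $u_{k^*}$ and $u_k$ within $C/(N\log n)$ of $u_\infty$.

*Case* (iii). Here $\rho^k\to0$, and we must show that $N(u_k-u_\infty)\to0$ in probability. Only the event $l^*\ge k$ needs attention. Consider a step of length $d=|H(u_l)|/W(u_l)$, and put $d_j=\max(c,|e_j-u_l|)$. The integral of $\sum_jw_c(e_j-u)$ over this step is at least

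$$\sum_j\log(1+d/d_j)\ge\log\Big(1+d\sum_jd_j^{-1}\Big)\ge\log\{1+|H(u_l)|/K_0\}.$$

So, if $l^*\ge k$ and $|H(u_k)|>\delta$, then

$$k\log(1+\delta/K_0)\le\int_{-r}^r\sum_jw_c(e_j-u)\,1\{|H(u)|\le K_0\}\,du .$$

Removing one point changes $H$ by at most $K_0$, and $\sup_vEw_c(\varepsilon+v)\le C\log(1/c)$. By Mecke's formula and Lemma 5.2, the right side has mean at most

$$CN\log(1/c)\,E\ell([-2K_0,2K_0])\le C\log(1/c)=o(k).$$

That event therefore has probability tending to zero. If instead $|H(u_k)|\le\delta$, then $|u_k-u_\infty|\le\ell([-\delta,\delta])$, whose mean is at most $\{C\delta+o(1)\}/N$. Now let $\delta\to0$.

*Case* (ii). Here $\rho^k\to1$, and it suffices to show that $N(u_{k^*}-u_0)\to0$ in probability. If $k=o(\log n)$, this follows from (5.4). Otherwise we may pass to a subsequence on which $\log(1/c)/\log n\to\infty$. We show that the iteration is then held near one observation, a familiar feature of Weiszfeld's algorithm [Kuhn (1973)].

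With probability tending to 1, $H(u_0)=y$, where $y=-K_0\operatorname{sign}\varepsilon$. By (C1) the $K_j$ have a continuous distribution, so almost surely no sum $\sum\pm K_j$ equals $y$. Hence $|e_j-u_0|<c$ for some $j$.

Suppose that this $j$ has $K_j<\delta$. Then $e_j$ is within $c$ of the subinterval of $[-r,r]$ on which $H$, computed without $j$, lies in $[y-\delta,y+\delta]$. By Mecke's formula and boundedness of $f$, the probability that such a $j$ exists is at most

$$CN\{E\ell([y-\delta,y+\delta])+2c\}\le C\delta+o(1).$$

If instead $K_j\ge\delta$, put $D_l=\max(c,|e_j-u_l|)$. Then $W(u_l)\ge\delta/D_l$, so $D_{l+1}\le(1+K_0/\delta)D_l$ for $l<k^*$. Therefore

$$|u_{k^*}-u_0|\le2c(1+K_0/\delta)^k=c^{1-o(1)}=o(1/N).$$

Again let $\delta\to0$. □

LEMMA 5.6. *Suppose that $\xi(x,\varepsilon,\Pi)$ has bounded moments of all orders and involves only those points of $\Pi$ with $|x_j-x|<h$. Put $\xi_i=\xi(x_i,\varepsilon_i,\Pi_i)$. Then, for each $p$,*

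$$\Big\|n^{-1}\sum\nolimits'\xi_i-\int_s^tg\,E\xi\,dx\Big\|_p\le Ch^{1/2}.$$

*In particular, a deviation of any fixed size is negligible.*

PROOF. Divide $[s,t]$ into blocks with lengths between $h$ and $2h$. If a block holds $M$ points and contributes $T$ to the sum, then $|T|^p\le M^{p-1}\sum|\xi_i|^p$, the sum being over the block. Mecke's formula and the Cauchy–Schwarz inequality give $\|T\|_p\le CN$.

Contributions from every third block are independent. The Marcinkiewicz–Zygmund inequality therefore bounds the norm of the centred total by $Ch^{-1/2}N=Cnh^{1/2}$. □

LEMMA 5.7. *Put $Z_i=\hat m_i^{(\infty)}-m(x_i)$ and $\xi_i=L(\varepsilon_i-Z_i)-L(\varepsilon_i)-\Lambda(Z_i)$. For each $p$,*

$$\Big\|n^{-1}\sum\nolimits'\xi_i\Big\|_p\le Cn^{-\eta/4}R.$$

PROOF. Let $\xi_i^{[j]}$ be $\xi_i$ with $\varepsilon_j$ replaced by an independent copy. With $x_i$ restricted to $[s,t]$, put

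$$\Xi_1=\max_i|\xi_i|,\qquad\Xi_2=\max_{j\ne i}|\xi_i-\xi_i^{[j]}|,$$

and take $\delta=\eta/20$. Lemma 5.1 and Mecke's formula give $\|\Xi_1\|_p\le Cn^\delta R^{1/2}$.

Outside a negligible event, all errors and their copies are at most $n^{\delta/2}$ in size. A replacement then changes any function $H$ by at most $n^\delta$. By (5.3), Lemma 5.2(a) and Mecke's formula, the set $\{|H|\le n^\delta\}$ lies in $[-r,r]$ and has length at most $n^{3\delta}/N$ for every $i$, again outside a negligible event. Hence $\|\Xi_2\|_p\le Cn^{4\delta}/N$.

Now condition on the design, and read norms conditionally. Each $\xi_i$ has mean zero given all errors except $\varepsilon_i$. We use the dyadic argument of Bousquet, Klochkov and Zhivotovskiy (2020). Take a block from Lemma 5.6, with $M$ indices, and arrange these in nested dyadic cells of size at most $2^l$, for $0\le l\le\lceil\log_2M\rceil$. Obtain $\xi_i^l$ from $\xi_i$ by integrating out the errors, other than $\varepsilon_i$, in the level-$l$ cell of $i$.

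The difference $\xi_i^l-\xi_i^{l+1}$ is a sum of at most $2^l$ martingale differences, each of norm at most $\|\Xi_2\|_p$. By Burkholder's inequality, its norm is at most $C2^{l/2}\|\Xi_2\|_p$. Given the errors outside a level-$l$ cell, these differences are independent and centred as $i$ ranges over the cell. Their sum therefore has norm at most $C2^l\|\Xi_2\|_p$. Likewise, the top-level variables are independent and centred given the errors outside the block. Adding over cells and levels, we find that the block sum has norm at most

$$C\{M\log(2+M)\|\Xi_2\|_p+M^{1/2}\|\Xi_1\|_p\}.$$

The block sums are centred, and those from every third block are independent. The largest $M$ has all unconditional norms $O(N)$. Summing over blocks and removing the conditioning gives

$$\Big\|\sum\nolimits'\xi_i\Big\|_p\le Cn^{5\delta}h^{-1/2}\{1+(NR)^{1/2}\}\le Cn^{5\delta}h^{1/2}\,nR,$$

since $NR\ge1$. Finally, $n^{5\delta}h^{1/2}\le n^{-\eta/4}$. □

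**6. Proofs for Section 3.**

PROOF OF THEOREM 3.1. Write $k=k_n$, and let $A(h,c)$ be (2.4) with $\pi_n(h,c,k)$ in place of $\rho(c)^k$. By Theorem 2.1, almost surely and uniformly on the grid,

$$\mathrm{CV}^{(k)}(h,c)-V=B_1A(h,c)N^{-1}+B_2h^4+o(R).\tag{6.1}$$

Put $a_n=\min_{\mathscr C_n}A_k$ and $\chi=1-\Theta e^{-\lambda}$. We first show that

$$\min_{c\in\mathscr C_n}A(h,c)=a_n+o(1)\qquad\text{uniformly in }h\in\mathscr H_n.\tag{6.2}$$

Suppose that $\lambda>0$. Every sequence of grid points has a subsequence satisfying (i) or (iii). So $A-A_k\to0$ uniformly, and (6.2) holds. Since $k\to\infty$, we have $\rho(c)^k\to0$ when $c$ stays away from zero. When $c_n\le c\to0$, (2.1) gives $\limsup\rho(c)^k\le e^{-\lambda}$, with convergence to $e^{-\lambda}$ at $c=c_n$. Also $A_k\le\beta$, and $\mathscr C_n$ becomes dense. Therefore

$$a_n\to a=\min\{\beta^*,\chi\beta(0)\}=\beta(0)\min(\alpha,\chi).$$

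Suppose next that $\lambda=0$. By (ii), both $A(h,c_n)$ and $A_k(c_n)$ tend to $(1-\Theta)\beta(0)$. Both $\pi_n$ and $\rho^k$ are at most 1. So, given $\delta>0$, there is a fixed $c^*>0$ such that neither function falls below $(1-\Theta)\beta(0)-\delta$ for $c<c^*$. For $c\ge c^*$, condition (i) gives $A-A_k\to0$ uniformly. This proves (6.2), and shows that $\limsup a_n\le\chi\beta(0)$.

If $\lambda<\lambda_1$, then $\chi<0$, so $a_n$ is eventually negative and bounded away from zero. At every $h$, the minimum of (6.1) over $c$ is at least $\{1+o(1)\}B_1a_n/(nh)$. At $h_n$ it is asymptotic to this bound, because $nh_n^5\to0$. Hence $\hat h/h_n\to1$, and (2.2) gives (a).

If $\lambda>\lambda_1$, then $a>0$, and (6.1) gives

$$A(\hat h,\hat c)\to a,\qquad\hat h\sim\{B_1a/(4B_2n)\}^{1/5}.$$

In case (b) we have $\chi<\alpha$, so $a=\chi\beta(0)<\beta^*$, which forces $\hat c\to0$. Substitution in (2.2) gives

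$$\mathscr R_n\to\frac{4\beta(0)a^{-1/5}+a^{4/5}}{5(\beta^*)^{4/5}}=\frac{4+\chi}{5\chi^{1/5}\alpha^{4/5}}.$$

The limit exceeds 1 because $0<\chi<1$ and $\alpha\le1$.

In case (c) we have $a=\beta^*$. If $\lambda=\infty$, then $A-\beta\to0$ uniformly. If $\lambda_2<\lambda<\infty$, then $\chi\beta(0)>\beta^*$, so $\hat c$ stays away from zero. In both cases $A(\hat h,\hat c)-\beta(\hat c)\to0$. Thus $\beta(\hat c)\to\beta^*$, and $\mathscr R_n\to1$. □

PROOF OF THEOREM 3.2. In the notation of Section 5, the error of (3.1) is $\tilde u=u_0-K_0\psi_c(\varepsilon-u_0)/D$, where $D\ge1$ is the denominator. We have $Nc'\ge n^{\eta/2}$, and $\tau(c')/\tau(c)\to1$ uniformly. By Lemma 5.4 at $c'$, the ratio $D/(Ng\tau)$ is within any fixed distance of 1 outside a negligible event. Therefore $N(\tilde u-u_0)$ has bounded moments, and

$$E\{L'(\varepsilon)N(\tilde u-u_0)\}=-2K_0\gamma(c)/g+o(1).$$

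By Lemma 5.3, $E\{L'(\varepsilon)N(\tilde u-u_\infty)\}\to0$. Apply (5.1) and Lemma 5.6 with $\tilde u$ in place of $u_k$. They show that the criterion equals $V+S+o(R)$, almost surely and uniformly on the grid. Since $S\asymp R$ by (2.2), the theorem follows. □
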